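# Random control gains for non-trivial consensus on time-varying directed signed matrix-weighted networks without a common Lyapunov function

Claude

*Autonomous unpublished manuscript*

## Abstract

The known convergence theorem for directed signed matrix-weighted networks with compound noises and time-varying topologies requires the grounded Laplacian to have a positive definite symmetric part at all times. We show that this requirement can be removed by drawing the control gain at random. We construct one random nonincreasing gain that uses no network data. Fix any bounded measurable topology whose grounded Laplacian has uniformly positive stable averages over long windows. Then almost every realization of the gain yields mean square and almost sure non-trivial consensus, with squared error at most $t^{-1+o(1)}$. This exponent is optimal. For a compact family of topologies, some random common gain serves every time-varying topology in the family if and only if every convex combination of its grounded Laplacians is positive stable. Randomness is essential: a two-agent family meets this condition and defeats every deterministic common gain. Finally, if agents gate their links with private coins, boundedness and a joint reachability condition suffice. In all positive results the topology is fixed before the gains are drawn.

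**Highlights**

- One random decreasing gain serves every bounded topology with uniformly stable window averages, almost surely.
- For compact families, stability of the convex hull is necessary and sufficient.
- One topology with stable averages defeats all gains $a(1+t)^{-\alpha}$ at once.
- With random link gains, bounded matrix weights need only joint reachability.

## 1. Introduction

A decreasing control gain is the standard way to reach consensus from noisy measurements. For scalar weights, Moreau's theorem [3] and its noisy counterparts [4, 5, 6] allow very general time-varying topologies. Their proofs rely on the convex hull of the states or on balance of the graph.

Antagonistic edges [7] and matrix weights [8] model opposition between agents and coupling between coordinates. With matrix weights an agent can leave the convex hull of the states. Undirected switching networks still have a quadratic Lyapunov function [9], but directed networks can fail to synchronize even for a fixed topology [10].

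Niu and Wu [1] steer a directed signed matrix-weighted network to a preset nonzero state under additive and multiplicative noises. For a fixed topology their proof only uses positive stability of the grounded Laplacian $L_B$. For a time-varying topology they assume $L_B(t)+L_B^\top(t)\succ0$, because a common Lyapunov matrix is otherwise hard to obtain. The companion work [2] gives a weighted quadratic certificate and treats finitely many modes with a dwell time. This leaves the question of whether spectral information can suffice when the topology varies arbitrarily.

The theory of switched systems suggests that it cannot. Stable matrices with a stable average can be unstable at intermediate switching rates [11], and a deterministic gain only changes the clock. Averaging methods [12] need a limiting average, slowly changing averages, or a common Lyapunov function.

We show that the answer is positive for a random gain. The tool comes from prediction theory: every bounded sequence looks nearly constant on a window of random position and random scale. This principle is due to Drucker [13] and to Feige, Koren and Tennenholtz [14]; see also Qiao and Valiant [15]. To our knowledge it has not been used to stabilize a time-varying system through its gain. The contributions are as follows.

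1. One random nonincreasing gain achieves consensus, for almost every realization, on each bounded topology with uniformly stable window averages (Theorem 1). No degree dominance, dwell time, stationarity or common Lyapunov function is assumed. If the dimension, the bound and the stability margin are known, a second gain attains the optimal order $1/t$ (Theorem 3).

2. For a compact family of topologies, stability of the convex hull is the exact condition for a random common gain to exist (Theorem 2). The same statement is false for deterministic gains, already for two agents in the plane (Theorem 5).

3. If each agent switches its own links on at random, boundedness and joint reachability suffice, with no spectral hypothesis (Theorem 4). This is a counterpart of Moreau's theorem for signed matrix weights.

Section 2 describes the model. Section 3 states the problem and two lemmas on the noises. Section 4 contains the main results, Section 5 gives two analytic examples, and Section 6 concludes.

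## 2. Preliminaries

### 2.1. Notations

Write $\underline N=\{1,\dots,N\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. For a positive or negative semidefinite matrix $Q$, let $\operatorname{sgn}(Q)$ be its sign and $|Q|=\operatorname{sgn}(Q)Q$. A matrix is *positive stable* if all its eigenvalues have positive real parts.

For an interval $J$, let $|J|$ be its length and $F_J$ the average of a function $F$ over $J$. Let $\mathcal D_u(J)$ be the partition of $J$ into $2^u$ equal intervals, called cells.

### 2.2. Graph theory

There are $N$ agents with states in $\mathbb R^d$, and $n=Nd$. Vertex $0$ represents the external signal. A *topology* is a family of symmetric $d\times d$ matrices $A_{ij}$, with $i\in\underline N$, $0\le j\le N$ and $j\ne i$. Each $A_{ij}$ is positive or negative semidefinite and weights the edge from $j$ to $i$. The grounding weights satisfy $A_{i0}\succeq0$. Put $\Omega_i=\{j:\operatorname{sgn}(A_{ij})=-1\}$. The grounded Laplacian is defined by

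$$(L_Bz)_i=\sum_{j=0}^N\big(|A_{ij}|z_i-A_{ij}z_j\big),\qquad z_0=0,\quad A_{ii}=0 .$$

A time-varying topology is a deterministic measurable function of $t\ge0$ with such values.

### 2.3. Model description

Given a target $\theta\ne0$, consider

$$dx_i=\sum_{j=1}^Nc_{ij}|A_{ij}|\Big[(\operatorname{sgn}(A_{ij})x_j-x_i)\,dt+\mathbf 1_d\sigma_{ji}\,dw_{1ji}+f_{ji}(x_j-x_i)\,dw_{2ji}\Big]+u_i\,dt, \tag{1}$$

$$u_i=c_{i0}A_{i0}(\theta-x_i)+2\sum_{j\in\Omega_i}c_{ij}|A_{ij}|\theta .$$

The $w_{lji}$ are independent Brownian motions. The gains $c_{ij}(t)\ge0$ are measurable and locally bounded. We speak of a *common gain* when all $c_{ij}$ equal one function $c$. With a common gain and $A_{i0}=\delta\sum_{j\in\Omega_i}|A_{ij}|$, system (1) is the protocol of [1], whose external signal is $(1+2/\delta)\theta$.

## 3. Problem formulation

The following assumption is in force throughout.

**Assumption 1.** There is $M>0$ with $2\sum_{i,j}\|A_{ij}(t)\|_F\le M$ for all $t$. Each $f_{ji}$ is locally Lipschitz and satisfies $\|f_{ji}(x)\|\le\bar\sigma\|x\|$.

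System (1) then has a unique strong solution, with finite second moments [16]. The error $\varepsilon=x-\mathbf 1_N\otimes\theta$ obeys

$$d\varepsilon=-\mathcal L(t)\varepsilon\,dt+\Sigma(t,\varepsilon)\,dw,\qquad(\mathcal Lz)_i=\sum_{j=0}^Nc_{ij}\big(|A_{ij}|z_i-A_{ij}z_j\big). \tag{2}$$

For a common gain, $\mathcal L=cL_B$. Let $\Phi(t,s)$ be the transition matrix of $\dot z=-\mathcal Lz$, and put $\bar c=\max_{i,j}c_{ij}$. For some constant $S$,

$$\|L_B\|_F\le M,\qquad\|\Phi(t,s)^{\pm1}\|\le e^{M\int_s^t\bar c},\qquad\|\Sigma(t,\varepsilon)\|_F^2\le S\bar c(t)^2(1+\|\varepsilon\|^2). \tag{3}$$

Random gains are drawn independently of the noises, after the topology has been fixed. We write $\mathbb E$ for expectation over the noises and $\mathbb E_c$ for expectation over the gains.

**Definition 1.** Given gains achieve *mean square non-trivial consensus* if $\mathbb E\|\varepsilon(t)\|^2\to0$ for every initial state. They achieve *almost sure non-trivial consensus* if $\varepsilon(t)\to0$ a.s. for every initial state. They achieve *consensus at the rate $t^{-1+o(1)}$* if, for every initial state, $\mathbb E\|\varepsilon(t)\|^2\le t^{-1+o(1)}$ and also $\|\varepsilon(t)\|^2\le t^{-1+o(1)}$ a.s.

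**Assumption 2 (stable averages).** There are $\gamma>0$, $\nu\in(0,1)$ and $t_0$ with the following property. For every $J=[t,t+T)$ with $t\ge t_0$ and $T\ge t^\nu$, all eigenvalues of $(L_B)_J$ have real part at least $\gamma$.

**Remark 1.** The averages need not converge, and the network may be disconnected at every instant. Assumption 2 holds if $L_B(t)+L_B^\top(t)\succeq2\gamma I$, which is the condition used in the proofs of [1]. The uniform margin is needed there too. Multiplying a fixed topology by $e^{-t}$ preserves pointwise definiteness but prevents consensus under any bounded gain.

The next two lemmas reduce the noisy problem to an estimate on $\Phi$.

**Lemma 1.** Let the gains be deterministic and let $s<s'$. Put

$$G=\int_s^{s'}\bar c,\qquad q=Se^{4MG}\int_s^{s'}\bar c^2,\qquad b=e^{2MG}(e^q-1),\qquad m=\mathbb E\|\varepsilon(s)\|^2 .$$

Then

$$\mathbb E\|\varepsilon(s')\|^2\le\|\Phi(s',s)\|^2m+b(1+m), \tag{4}$$

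$$\mathbb E\sup_{[s,s']}\|\varepsilon\|^2\le4e^{2MG}m+4b(1+m). \tag{5}$$

*Proof:* The process $z(t)=\Phi(t,s)^{-1}\varepsilon(t)$ is a square integrable martingale. By (3) and the Itô isometry, $y=1+\mathbb E\|z\|^2$ satisfies $\dot y\le Se^{4MG}\bar c^2y$. Hence

$$\mathbb E\|z(s')-z(s)\|^2=y(s')-y(s)\le(e^q-1)(1+m).$$

The two terms of $\varepsilon(s')=\Phi(s',s)z(s)+\Phi(s',s)(z(s')-z(s))$ are orthogonal in $L^2$, which gives (4). Doob's inequality for $z$ gives (5). ∎

**Lemma 2.** Let $\ell_0=1$, $\ell_k\ge2\ell_{k-1}$ and $\ln(\ell_k/\ell_{k-1})=o(k)$. Divide $[0,\infty)$ into consecutive epochs $I_1,I_2,\dots$ of lengths $\ell_1,\ell_2,\dots$, and let $\Phi_k$ be the transition matrix over $I_k$. Suppose that the random gains on different epochs are independent, and that $\bar c\le G_k/\ell_k$ on $I_k$ for deterministic $G_k=O(k^{1/3})$. If

$$\mathbb E_c\ln\|\Phi_k\|^2\le-\ln(\ell_k/\ell_{k-1})\quad\text{for all large }k, \tag{6}$$

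then almost every realization of the gains achieves consensus at the rate $t^{-1+o(1)}$.

*Proof:* The variables $X_k=\ln\|\Phi_k\|^2$ are independent, and $|X_k|\le2MG_k$ by (3). Since $\sum G_k^2/k^2<\infty$, Kolmogorov's strong law gives $\sum_{j\le k}(X_j-\mathbb E_cX_j)=o(k)$ almost surely. Fix such a realization. By (6),

$$\sum_{j=l+1}^kX_j\le\ln(\ell_l/\ell_k)+o(k)\quad\text{uniformly in }0\le l\le k. \tag{7}$$

Apply Lemma 1 on $I_k$, and call its quantities $m_k$ and $b_k$. We have $\int_{I_k}\bar c^2\le G_k^2/\ell_k$ and $\ell_k\ge2^k$. Hence $b_k\le e^{o(k)}/\ell_k$, and $\sum b_ke^{2MG_k}<\infty$. Inequality (4) gives

$$m_{k+1}\le e^{X_k}\big(1+b_ke^{2MG_k}\big)m_k+b_k .$$

Iterating and using (7),

$$m_{k+1}\le\frac{e^{o(k)}}{\ell_k}\Big(m_1+\sum_{l\le k}b_l\ell_l\Big)\le\frac{e^{o(k)}}{\ell_k}.$$

By (5), $\mathbb E\sup_{I_k}\|\varepsilon\|^2\le e^{o(k)}/\ell_k$. By Markov's inequality and the Borel–Cantelli lemma, $\sup_{I_k}\|\varepsilon\|^2\le k^2e^{o(k)}/\ell_k$ for all large $k$, a.s. Finally,

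$$2^{k-1}\le\ell_{k-1}\le t\le2\ell_k\qquad(t\in I_k,\ k\ge2), \tag{8}$$

so both bounds are at most $t^{-1+o(1)}$. ∎

## 4. Main results

### 4.1. A universal random gain

Fix an interval $I$ and an integer $K\ge1$. Choose $u$ uniformly in $\{0,\dots,K-1\}$, and then a uniform cell $J\in\mathcal D_u(I)$. Denote the resulting mean by

$$\langle g\rangle=\frac1K\sum_{u=0}^{K-1}2^{-u}\sum_{J\in\mathcal D_u(I)}g(J).$$

The following is a maximal form of the principle of [13, 14, 15].

**Lemma 3.** Let $F$ be a measurable matrix function on $I$ with $\|F\|_F\le M$. Put

$$D(J)=\frac1{|J|}\sup_{s\in J}\Big\|\int_{\inf J}^s(F-F_J)\Big\|.$$

Then $\langle D^2\rangle\le3M^2/K$.

*Proof:* For a cell $J'$, let $h_{J'}$ equal $1$ on its left half, $-1$ on its right half and $0$ elsewhere. Put

$$\Delta_{J'}=\frac1{|J'|}\int Fh_{J'},\qquad e_v=2^{-v}\sum_{J'\in\mathcal D_v(I)}\|\Delta_{J'}\|_F^2 .$$

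Bessel's inequality gives $\sum_ve_v\le M^2$.

In $L^2(J)$ we have the Haar expansion $F-F_J=\sum_{J'\subseteq J}\Delta_{J'}h_{J'}$. The primitive of $h_{J'}$ is supported in $J'$ and bounded by $|J'|/2$. Therefore

$$D(J)\le\sum_{l\ge0}2^{-l-1}g_l(J),\qquad g_l(J)=\max_{J'\in\mathcal D_l(J)}\|\Delta_{J'}\|_F .$$

Bounding the maximum of the squares by their sum,

$$\langle g_l^2\rangle\le\frac{2^l}K\sum_{u<K}e_{u+l}\le\frac{2^lM^2}K .$$

Minkowski's inequality now gives $\langle D^2\rangle^{1/2}\le MK^{-1/2}\sum_l2^{-l/2-1}$. The last sum is $1+2^{-1/2}<\sqrt3$. ∎

**Lemma 4.** For $H>0$, let $\Phi_J$ be the transition matrix over $J$ of $\dot z=-(H/|J|)L_B(t)z$. Suppose that the eigenvalues of $(L_B)_J$ have real part at least $\gamma$ for all $J\in\mathcal D_u(I)$ with $u<K$. Then

$$\big\langle\|\Phi_J\|^2\big\rangle\le\rho(H,K):=2e^{-2\gamma H}(1+MH)^{2n}+\frac{24M^4H^4e^{2MH}}K .$$

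*Proof:* Rescale $J$ to $[0,1]$. Let $\bar L=(L_B)_J$ and $R(s)=\int_0^s(L_B-\bar L)$, so that $R(0)=R(1)=0$. Let $Z(s)$ be the fundamental matrix, with $Z(0)=I$ and $Z(1)=\Phi_J$. Variation of constants and integration by parts give

$$\begin{aligned}\Phi_J-e^{-H\bar L}&=-H\int_0^1e^{-H(1-s)\bar L}\dot R(s)Z(s)\,ds\\&=H^2\int_0^1e^{-H(1-s)\bar L}\big(\bar LR(s)-R(s)L_B(s)\big)Z(s)\,ds .\end{aligned}$$

The norm of this matrix is at most $2MH^2e^{MH}D(J)$, with $D$ computed for $F=L_B$.

Let $\bar N$ be the strictly triangular part of a Schur form of $\bar L$. Van Loan's bound [17] states that $\|e^{-H\bar L}\|\le e^{-\gamma H}\sum_{r<n}\|H\bar N\|^r/r!$. Since $\|\bar N\|\le\|\bar L\|_F\le M$, this is at most $e^{-\gamma H}(1+MH)^n$. Combine the two bounds, square, and apply Lemma 3. ∎

We now define the gain. For $k\ge1$ put

$$K_k=\big\lceil\tfrac14\log_2(k+1)\big\rceil,\qquad H_k=1+\sqrt{\ln K_k},\qquad\ell_k=2^{K_k}\ell_{k-1},$$

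with $\ell_0=1$ and epochs $I_k$ as in Lemma 2. Draw independent integers $U_k\in\{0,\dots,K_k-1\}$ with

$$\mathbb P(U_k=u)=\frac{2^{-u}}{Z_k},\qquad Z_k=\sum_{u<K_k}2^{-u}<2 .$$

Set

$$c(t)=\frac{H_k2^{U_k}}{\ell_k},\qquad t\in I_k. \tag{9}$$

This law does not depend on $N$, $d$, the weights or the noises.

**Theorem 1.** Every realization of (9) is positive and nonincreasing, and satisfies $c(t)=t^{-1+o(1)}$, $\int_0^\infty c=\infty$ and $\int_0^\infty c^2<\infty$. For every time-varying topology satisfying Assumptions 1 and 2, almost every realization, used as a common gain, achieves mean square and almost sure non-trivial consensus at the rate $t^{-1+o(1)}$.

*Proof:* Since $K_{k+1}\le2K_k$, we have $H_{k+1}\le2H_k$. The value of $c$ on $I_{k+1}$ is therefore at most $H_{k+1}/(2\ell_k)\le H_k/\ell_k$, which is at most its value on $I_k$.

Put $G_k=H_k2^{K_k}=O(k^{1/3})$. On $I_k$ we have $1/\ell_k\le c\le G_k/\ell_k$. Together with (8), this gives the other properties of $c$.

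It remains to verify (6). Let $J=[t,t+T)$ be a cell of $I_k$ of level $u<K_k$. Then $\ell_{k-1}\le t\le2\ell_k$ and $T\ge2^{-K_k}\ell_k=\ell_k^{1-o(1)}$. For large $k$, Assumption 2 thus applies to all these cells.

Next, $H_k\to\infty$, and $e^{CH_k}=K_k^{o(1)}$ for every constant $C$. Hence $\rho(H_k,K_k)\le1/4$ for large $k$.

If $U_k=u$, then $c=H_k/|J|$ on every $J\in\mathcal D_u(I_k)$. So $\Phi_k$ is the product of the corresponding $2^u$ matrices $\Phi_J$. Submultiplicativity, Jensen's inequality and Lemma 4 give

$$\begin{aligned}\mathbb E_c\ln\|\Phi_k\|^2&\le\sum_{u<K_k}\frac{2^{-u}}{Z_k}\sum_{J\in\mathcal D_u(I_k)}\ln\|\Phi_J\|^2=\frac{K_k}{Z_k}\big\langle\ln\|\Phi_J\|^2\big\rangle\\&\le\frac{K_k}{Z_k}\ln\frac14\le-K_k\ln2 .\end{aligned}$$

This is (6), and Lemma 2 completes the proof. ∎

**Remark 2.** The topology may resonate with any given gain level, but Lemma 3 prevents it from resonating with many levels at once. A high level acts on $2^u$ cells and can do $2^u$ times as much damage. The probability $2^{-u}/Z_k$ offsets this exactly.

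The proof uses only (2), (3) and Assumption 2. It therefore applies to any continuous-time linear stochastic approximation with bounded coefficients and stable averages.

### 4.2. A necessary and sufficient condition

**Theorem 2.** Let $\mathcal F$ be a nonempty compact set of topologies, and let $\mathcal K$ be the convex hull of their grounded Laplacians. The following are equivalent.

(a) Every matrix in $\mathcal K$ is positive stable.

(b) For every measurable topology with values in $\mathcal F$, and all noises allowed by Assumption 1, almost every realization of (9) achieves mean square and almost sure non-trivial consensus.

(c) For $f_{ji}=0$ and some fixed $\sigma_{ji}$, there is a random common gain such that $\varepsilon(t)\to0$ in probability, for every piecewise constant topology with values in $\mathcal F$ and every initial state.

*Proof:* The set $\mathcal K$ is compact and contains all window averages. So (a) implies Assumption 2, and Theorem 1 gives (b). Fubini's theorem shows that (b) implies (c).

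Assume (c). When $f_{ji}=0$, two solutions driven by the same noises differ by $\Phi(t,0)$ times their initial difference. Hence $\Phi(t,0)\to0$ in probability, for every piecewise constant topology in $\mathcal F$.

Suppose that a convex combination $\bar L=\sum_rp_rL_r$ has an eigenvalue with nonpositive real part. We imitate $\bar L$ by fast switching, as in relaxation theorems for differential inclusions [18]. On $[k,k+1)$, let the topology run $n_k$ times through the $L_r$, spending time $p_r/n_k$ at $L_r$ on each pass. Put

$$\tau_k=\int_0^kc,\qquad Y_k=e^{\tau_k\bar L}\Phi(k,0),\qquad Y_0=I .$$

Suppose that $n_0,\dots,n_{k-1}$ have been chosen, and let $n_k\to\infty$. For each realization of $c$, the Riemann–Lebesgue lemma gives $\int_k^tc\,(L_B-\bar L)\to0$ uniformly on $[k,k+1]$. Integration by parts, as in Lemma 4, then gives $\Phi(k+1,k)\to e^{-(\tau_{k+1}-\tau_k)\bar L}$. In other words, $Y_{k+1}\to Y_k$. We can therefore choose a deterministic $n_k$ with

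$$\mathbb P\big(\|Y_{k+1}-Y_k\|>2^{-k-2}\big)\le2^{-k-2}.$$

With probability at least $1/2$, we then have $\|Y_k-I\|\le1/2$ for all $k$. On this event,

$$\|\Phi(k,0)\|\ge\frac{\|e^{-\tau_k\bar L}\|}{\|Y_k^{-1}\|}\ge\frac12\quad\text{for all }k,$$

which is a contradiction. ∎

**Remark 3.** For a finite family, a designer who knew the topology in advance would only need each mode to be positive stable. The gain could be switched off except in one mode that is active for infinite total time. The convex hull in (a) is the exact price of not knowing the topology.

### 4.3. The optimal rate

In Theorem 1 the expectation is over the noises, for a fixed realization of the gain. With known bounds one can also average over the gain and remove the $o(1)$.

**Theorem 3.** (i) Given $n$, $M$ and $\gamma$, there is a random common gain such that

$$\mathbb E_c\mathbb E\|\varepsilon(t)\|^2=O(1/t)$$

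for every initial state and every topology satisfying Assumptions 1 and 2 with these constants.

(ii) Let the topology be constant, with $L_B$ invertible and some $\sigma_{ji}|A_{ij}|\mathbf 1_d\ne0$. Then there is an initial error $y\ne0$ such that every common gain gives

$$\mathbb E\|\varepsilon(t)\|^2\ge\frac{\|y\|^2}{1+t}\quad\text{for all }t .$$

*Proof:* (i) Choose $H$ and then $K$ so that $\rho(H,K)\le1/8$. Independently for $k\ge0$, draw a cell $J_k$ of $[2^k,2^{k+1})$ from the law $\langle\cdot\rangle$. Set $c=H/|J_k|$ on $J_k$, and $c=0$ outside these cells.

On $[2^k,2^{k+1})$, Lemma 1 applies with $G=H$ and $b\le C2^{-k}$, where $C$ is deterministic. Let $\bar m_k=\mathbb E_c\mathbb E\|\varepsilon(2^k)\|^2$. The cell $J_k$ is independent of the past, so (4) and Lemma 4 give, for large $k$,

$$\bar m_{k+1}\le\big(\tfrac18+C2^{-k}\big)\bar m_k+C2^{-k}.$$

Thus $2^k\bar m_k$ is bounded, and (5) covers the intermediate times.

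(ii) Let $v\ne0$ be the vector with $i$th block $\sigma_{ji}|A_{ij}|\mathbf 1_d$ and all other blocks zero. Put $y=L_B^{-1}v$. Since $\partial_s\Phi(t,s)y=c(s)\Phi(t,s)v$, the Itô isometry and the Cauchy–Schwarz inequality give

$$\begin{aligned}\mathbb E\|\varepsilon(t)\|^2&\ge\|\Phi(t,0)y\|^2+\int_0^t\|c(s)\Phi(t,s)v\|^2ds\\&\ge\|\Phi(t,0)y\|^2+\frac{\|y-\Phi(t,0)y\|^2}t\ \ge\ \frac{\|y\|^2}{1+t}.\end{aligned}$$

∎

### 4.4. Private link gains

Theorem 2 shows that a common gain cannot avoid a spectral condition. Separate gains on the links can.

**Assumption 3 (joint reachability).** There are $T_*,\mu>0$ with the following property. For every $t$, the vertices have an ordering $\prec$ that starts with $0$, may depend on $t$, and satisfies

$$\int_t^{t+T_*}\sum_{j\prec i}|A_{ij}(s)|\,ds\succeq\mu I\quad\text{for all }i\in\underline N .$$

This holds if, in each window, the edges with $\int|A_{ij}|\succeq\mu I$ contain a spanning tree rooted at $0$. It also allows several semidefinite edges to combine.

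The protocol activates links at random, in the spirit of gossip algorithms [19]. Take epochs of lengths $\ell_k=2^k$, and divide $I_k$ into $H_k=\lceil k^{1/6}\rceil$ equal slots. In each epoch, each agent $i$ independently

1. picks a slot uniformly at random;
2. picks a set $\mathcal S_i\subseteq\{0,\dots,N\}\setminus\{i\}$ by a fair coin for each vertex;
3. sets $c_{ij}=H_k^2/\ell_k$ during its slot for $j\in\mathcal S_i$, and $c_{ij}=0$ otherwise.

The agents share a clock but no randomness.

**Theorem 4.** For every time-varying topology satisfying Assumptions 1 and 3, almost every realization of these gains achieves mean square and almost sure non-trivial consensus at the rate $t^{-1+o(1)}$.

*Proof:* By Lemma 2 with $G_k=H_k^2$, it suffices to show that $\mathbb E_c\ln\|\Phi_k\|\to-\infty$. Write $H=H_k$ and $c=H^2/\ell_k$, and let $k$ be large.

*Collisions.* We always have $\|\Phi_k\|\le e^{MNH}$. Two agents share a slot with probability at most $N^2/H$. This event contributes at most $MN^3$ to the expectation.

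*Distinct slots.* During the slot of agent $i$, only the block $z_i$ of a solution of $\dot z=-\mathcal Lz$ moves. Its homogeneous equation is $\dot z_i=-cW(t)z_i$, where $W=\sum_{j\in\mathcal S_i}|A_{ij}|\succeq0$. This equation does not increase the norm. Let $\Psi_i$ be its transition matrix over the slot. Then

$$\|z_i^{\rm new}\|\le\|\Psi_i\|\,\|z_i\|+MH\max_{j\in\mathcal S_i}\|z_j\|. \tag{10}$$

Each slot thus multiplies $\max_i\|z_i\|$ by at most $1+MH$, and $\|\Phi_k\|\le\sqrt N(1+MH)^N$.

*A favourable event.* Each slot contains at least $\ell_k/(2HT_*)$ disjoint blocks of length $T_*$. Assumption 3 supplies an ordering for each block. Apply the pigeonhole principle twice. There is one ordering $\prec$, and there are at least $H/N!$ slots, such that $\prec$ serves a fraction at least $1/N!$ of the blocks in each of these slots. Call these slots good.

Let $\mathcal E$ be the event that the agents pick distinct good slots in the order $\prec$, and that $\mathcal S_i=\{j:j\prec i\}$ for all $i$. Then

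$$\mathbb P(\mathcal E)\ge\binom{\lceil H/N!\rceil}{N}H^{-N}2^{-N^2}\ge p$$

for some $p>0$ depending only on $N$.

On $\mathcal E$, the homogeneous transition matrix over a block served by $\prec$ is $I-c\int W+O(c^2)$. Since $c\to0$, its norm is at most $e^{-c\mu/2}$. Hence $\|\Psi_i\|\le e^{-\gamma'H}$, where $\gamma'=\mu/(4T_*N!)$. Each agent listens only to vertex $0$ and to agents that have already moved. Induction along $\prec$ in (10) therefore gives

$$\|\Phi_k\|\le\sqrt N(1+MH)^Ne^{-\gamma'H}\quad\text{on }\mathcal E .$$

Combining the three cases,

$$\mathbb E_c\ln\|\Phi_k\|\le MN^3+\ln\sqrt N+N\ln(1+MH)-p\gamma'H\longrightarrow-\infty .$$

∎

**Remark 4.** Consider a constant topology whose weights are definite or zero, with $A_{i0}\ne0$ whenever $\Omega_i\neq\emptyset$. Assumption 3 then says that every agent is reachable from $0$. This is necessary for mean square consensus under any gains. Indeed, the unreachable agents hear only each other, through positive edges, so a common mean error among them persists.

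## 5. Examples

### 5.1. Agents with time-varying sensing directions

Suppose that agent $i$ sees all its relative measurements through one matrix $W_i(t)\succeq0$. This matrix may have rank one and may rotate arbitrarily.

**Corollary 1.** Let $A_{ij}(t)=a_{ij}W_i(t)$, with constant real $a_{ij}$ and $a_{i0}\ge0$. Suppose that the $W_i$ are bounded and that, for some $T_*,\mu>0$, $\int_t^{t+T_*}W_i\succeq\mu I$ for all $t$ and $i$. If every agent is reachable from $0$ in the digraph of $(a_{ij})$, then the conclusion of Theorem 1 holds.

*Proof:* Averages over windows of length at least $2T_*$ have the same form, with constant matrices $W_i\succeq\frac\mu{2T_*}I$. By compactness, it suffices to show that $L_B$ is positive stable whenever all $W_i\succ0$. We use block diagonal dominance [20].

Let $L_Bz=\lambda z$ with $z\ne0$ and $\operatorname{Re}\lambda\le0$. Put $d_i=\sum_{j\ge0}|a_{ij}|>0$. Then

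$$z_i=(d_iW_i-\lambda I)^{-1}W_i\sum_ja_{ij}z_j,\qquad\big\|(d_iW_i-\lambda I)^{-1}W_i\big\|\le1/d_i .$$

So $d_i\|z_i\|\le\sum_j|a_{ij}|\,\|z_j\|$. If $\|z_i\|$ is maximal, the same is therefore true at every in-neighbor of $i$. By reachability the maximum is attained at $z_0=0$, a contradiction. ∎

### 5.2. A network that defeats deterministic gains

Take $N=d=2$ and any $\delta>0$, and set

$$A_{12}=-W_1,\qquad A_{21}=W_2,\qquad A_{10}=\delta W_1,\qquad A_{20}=0. \tag{11}$$

This is the protocol of [1], with coupling coefficient $\delta$, on a two-cycle with one antagonistic edge.

**Theorem 5.** There is a finite family $\mathcal F$ of topologies (11), with $W_1,W_2\succ0$, that satisfies Theorem 2(a) and has the following properties.

(i) For every deterministic common gain, some piecewise constant topology in $\mathcal F$ prevents consensus.

(ii) One piecewise constant topology in $\mathcal F$ prevents consensus for all gains $a(1+t)^{-\alpha}$ with $a>0$ and $\alpha\ge0$.

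In both cases mean square consensus fails for all admissible noises, and almost sure consensus fails when $f_{ji}=0$.

*Proof:* Condition (a) follows from the proof of Corollary 1. For the rest it suffices to arrange that $\Phi(t,0)\not\to0$. Indeed, $\mathbb E\varepsilon(t)=\Phi(t,0)\varepsilon(0)$, and for $f_{ji}=0$ the matrix $\Phi$ also propagates differences of solutions. By (3), this covers every integrable gain.

*Step 1: an unstable periodic signal.* Put $\zeta=1/(1+\delta)$, $y_1=z_1+\zeta z_2$ and $y_2=z_2-z_1$. With unit gain and $W_2=0$, the block $z_2$ is constant and $\dot y_1=-(1+\delta)W_1y_1$. With $W_1=0$, the block $z_1$ is constant and $\dot y_2=-W_2y_2$.

Let $v_r=(\cos(r\pi/m),\sin(r\pi/m))^\top$. Run $W_1=I-v_rv_r^\top$, $W_2=0$ for time $h$, successively for $r=1,\dots,m$. Then do the same with the two agents exchanged.

As $h\to\infty$, each step projects the active $y_i$ onto the line of $v_r$. The $m$ projections send $v_0$ to $-\varrho v_0$, where $\varrho=\cos^m(\pi/m)$. So the limiting period map preserves the plane $\{z_i=\xi_iv_0\}$, and acts on it by

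$$\xi_1'=-\varrho\xi_1-(1+\varrho)\zeta\xi_2,\qquad\xi_2'=-\varrho\xi_2+(1+\varrho)\xi_1' .$$

The trace of this map is $-2\varrho-(1+\varrho)^2\zeta$, which tends to $-2-4\zeta$ as $m\to\infty$. For large $m$, the spectral radius therefore exceeds $1$. By continuity this remains true for a large finite $h$, and after a small positive multiple of $I$ is added to every $W_i$.

Let $\mathcal F$ consist of the resulting $2m$ topologies. Let $P(\tau)$ be the periodic Laplacian and $\Pi$ its period map.

*Step 2: proof of (i).* If $\int_0^\infty c=\infty$, take $L_B(t)=P(\int_0^tc)$. Then $\Phi(t,0)$ passes through every power of $\Pi$.

*Step 3: robustness.* Split $\mathbb R^4=E_u\oplus E_s$ according to the eigenvalues of $\Pi$ of modulus greater than $1$ and at most $1$. Choose norms in which $\Pi$ expands $E_u$ by at least $r_1$ and $E_s$ by at most $r_2$, with $1<r_2<r_1$. Every matrix close to $\Pi$ preserves the cone $|z_s|\le|z_u|$, and on it multiplies $|z_u|$ by at least $(r_1+r_2)/2$.

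Consequently there are $\eta\in(0,\ln2]$ and $\kappa,\beta>0$ with the following property. If $L_B(t)=P(\int_s^tc_*)$ and $|\ln(c/c_*)|\le\eta$ on $[s,s']$, then $\|\Phi(s',s)\|\ge\kappa\exp(\beta\int_s^{s'}c_*)$. By (3),

$$\|\Phi(s',0)\|\ge\kappa\exp\Big(\beta\int_s^{s'}c_*-M\int_0^sc\Big). \tag{12}$$

Say that $[s,s']$ *defeats* $c$ if $\|\Phi(s',0)\|\ge\kappa$.

*Step 4: proof of (ii).* Let $c=a(1+t)^{-\alpha}$ and $c_*=a_*(1+t)^{-\alpha_*}$. Fix $j\ge2$, and first let $\alpha,\alpha_*\in[0,1-1/j]$. Take $1+s'=Q(1+s)$, where $\ln Q=2jM/\beta$. Suppose that

$$|\ln(a/a_*)|\le\frac\eta2,\qquad|\alpha-\alpha_*|\le\frac\eta{2\ln(1+s')}. \tag{13}$$

Then $|\ln(c/c_*)|\le\eta$ on $[s,s']$, and

$$\int_0^sc\le2j(1+s)c_*(s),\qquad\int_s^{s'}c_*\ge(1+s)c_*(s)\ln Q .$$

By (12), the interval defeats every such $c$.

Along consecutive intervals of this kind, $\ln(1+s')$ grows arithmetically. The widths in $\alpha$ allowed by (13) thus have a divergent sum. So, from any starting time, finitely many intervals with suitable $(a_*,\alpha_*)$ defeat all $(a,\alpha)\in[1/j,j]\times[0,1-1/j]$.

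For $\alpha=\alpha_*=1$, take $s'\ge s+1$ with $\beta\ln\frac{1+s'}{1+s}\ge2M\ln(1+s)$. By (12), this interval defeats all $a$ with $|\ln(a/a_*)|\le\eta$. Finitely many such intervals cover $a\in[1/j,j]$.

Concatenate these stages for $j=2,3,\dots$. Every gain with $\alpha\le1$ is then defeated at arbitrarily late times. The gains with $\alpha>1$ are integrable. ∎

**Remark 5.** By (i), every realization of (9) fails on some topology, so the order of the quantifiers in Theorem 1 cannot be reversed. By (ii), it is not enough to randomize the parameters of a classical gain. The topology in (ii) is nevertheless handled by almost every realization of (9).

## 6. Conclusions

For bounded topologies fixed in advance, a random common gain reduces non-trivial consensus to uniform positive stability of window averages, at the optimal exponent. Over a compact family, stability of the convex hull is the exact condition, and deterministic gains do not attain it. With private link gains, joint reachability replaces the spectral condition.

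The results have two limitations. The topology may not react to the gains, so state-dependent topologies are not covered. The estimates are asymptotic and their constants are large: Lemma 4 needs $K$ exponential in $MH$, and the probability $p$ in Theorem 4 decreases rapidly with $N$. It remains open how much of this cost is unavoidable.
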